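\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sem}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ax}{\mathcal{A}}
\newcommand{\Ci}{\mathcal{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ra}{\Rightarrow^{\forall}}
\newcommand{\vF}{\vdash^{\mathrm{F}}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\node}{\mathit{node}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\done}{\mathsf{done}}
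\newcommand{\err}{\mathsf{err}}
\newcommand{\rn}[1]{\textnormal{\textsc{#1}}}

\title{A Single Background Thread Can Collapse\\
Reachability Logic to Inductive Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
All-path reachability logic is relatively complete when the configuration model
contains arithmetic and can number its configurations. This paper asks what the
logic proves without that assumption, and which of those proofs survive
concurrency. In every model, the eight-rule system of \c{S}tef\u{a}nescu et al.\
derives a property of a finite semantics exactly when the property has a
first-order inductive invariant. Adding the Logic Framing rule of the earlier
one-path logic gives a strictly stronger system. The main result is that one
background thread can remove all of the additional strength. The thread shares no
data with the program, aborts it only if an assertion fails, and provably never
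fails. Yet a property can be derived with framing beside this thread if and only
if it has an invariant. We prove this in two settings. In the first, the model is
arbitrary and the thread is a fixed recursive procedure whose stack has a new
sort. The second covers every term-generated model that contains $(\N,<)$ and has
a decidable theory. There the thread depends on the model, and assertions may
relate program and thread freely.
\end{abstract}

\section{Introduction}\label{sec:intro}

A language-independent program logic has no rule for loops and no rule for
procedures. In reachability logic one rule, \rn{Circularity}, stands in for both:
a goal may be used in its own proof once the program has taken a step.
\c{S}tef\u{a}nescu et al.~\cite{allpath} extended this logic to non-deterministic
and concurrent languages, and proved their all-path system sound and relatively
complete. They left compositionality aside. They expected the compositional
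methods known for the one-path logic~\cite{fm12} to carry over, and expected
rely-guarantee reasoning and concurrent separation logic to be usable together
with their system.

The completeness theorem says little about this. It assumes a model with addition,
multiplication and a numbering of configurations. Every valid property then has an
inductive invariant, obtained by G\"odel coding, so differences between proof
methods disappear. Verifiers, however, try to keep their side conditions in
decidable theories, where that coding is unavailable. We therefore fix the
assertion language and ask the simplest question about compositionality:
\begin{quote}
Which properties of a program can still be derived when an unrelated, separately
verified thread runs beside it?
\end{quote}

After recalling patterns (Section~\ref{sec:patterns}), we distinguish two proof
systems (Section~\ref{sec:systems}). One is the system of~\cite{allpath}. The
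other also has the \rn{Logic Framing} rule of~\cite{oopsla12}. The first turns out
to be exactly Floyd's method of invariants~\cite{floyd}
(Section~\ref{sec:derivations}). In the second, a circularity can serve as the
specification of a recursive call. For instance, it proves that the assertion in
\begin{center}
\texttt{proc P(b) \{ while (*) P(0); assert b == 0 \}}
\qquad
\texttt{main \{ while (*) P(0) \}}
\end{center}
never fails, without describing the contents of the call stack
(Section~\ref{sec:threads}).

Now run this procedure beside an arbitrary program. We show that any derivation
for the pair yields a first-order invariant for the program alone
(Section~\ref{sec:collapse}). So the procedure prevents the program from
benefiting from recursive specifications at all. One might blame the poor
vocabulary of stacks, which cannot say that all entries are $0$. We show that
every term-generated decidable model containing $(\N,<)$ has a thread with the
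same effect.

\paragraph{Contributions}
All semantics in this paper are finite and weakly well-defined, as in the
completeness theorem of~\cite{allpath}. We prove the following.
\begin{enumerate}
\item In every model, the system of~\cite{allpath} derives exactly the rules that
have first-order invariants (Theorem~\ref{thm:invariants}).
\item In the two settings described in the abstract, these are also exactly the
rules that the framed system derives beside every verified thread, and one thread
suffices as a test (Theorem~\ref{thm:collapse}). A failed assertion is taken to
abort the program. This convention can be dropped if the program can terminate
from every configuration.
\item In every term-generated decidable model containing $(\N,<)$, Hoare's rule
for disjoint parallel composition~\cite{hoare72} is not admissible in the framed
system (Corollary~\ref{cor:parallel}).
\end{enumerate}

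\section{Patterns and Reachability}\label{sec:patterns}

The notions in this section are those of~\cite{allpath}. A \emph{model} $\T$ is a
many-sorted structure with a sort of \emph{configurations}. Configurations may be
tuples. A tuple variable can be replaced by variables for its components, so
adding tuple sorts makes nothing new definable. ``Definable'' means first-order
definable in $\T$, without parameters unless we say so. ``Almost all'' means all
but finitely many.

A \emph{pattern} is a first-order formula in which configuration terms may occur
as atomic predicates. Such a term holds of the configuration to which it
evaluates. A pattern with no such predicates is \emph{structureless}. We write
$\sem{\varphi}\rho$ for the set of configurations that satisfy $\varphi$ under the
valuation $\rho$. A formula $\chi(c)$ corresponds to the pattern
$\exists c\,(c\wedge\chi(c))$, so patterns denote exactly the definable families
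of sets of configurations.

A \emph{semantics} $\Sem$ is a finite, weakly well-defined reachability system in
the sense of~\cite{allpath}. We use it only through the transition relation $\to$
that it induces. This relation is definable, and every definable relation
$\delta(c,c')$ is induced by a single rule $c\wedge\delta(c,c')\Rightarrow c'$. A
configuration is \emph{stuck} if it has no successor. A finite path is
\emph{complete} if it ends in a stuck configuration. The \emph{all-path rule}
$\varphi\Ra\varphi'$ is valid if, for every $\rho$, each complete path that starts
in $\sem{\varphi}\rho$ meets $\sem{\varphi'}\rho$.

\section{Two Proof Systems}\label{sec:systems}

\begin{figure}[t]
\small
\begin{gather*}
\rn{Step}\
\frac{\text{for all $\rho$, no $\gamma\in\sem{\varphi}\rho$ is stuck,
and all its successors are in $\sem{\varphi'}\rho$}}
{\Ax\vdash_{\Ci}\varphi\Ra\varphi'}
\\[1.5ex]
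\rn{Axiom}\
\frac{\varphi\Ra\varphi'\in\Ax}{\Ax\vdash_{\Ci}\varphi\Ra\varphi'}
\qquad
\rn{Transitivity}\
\frac{\Ax\vdash_{\Ci}\varphi_1\Ra\varphi_2\qquad
\Ax\cup\Ci\vdash_{\emptyset}\varphi_2\Ra\varphi_3}
{\Ax\vdash_{\Ci}\varphi_1\Ra\varphi_3}
\\[1.5ex]
\rn{Reflexivity}\
\frac{}{\Ax\vdash_{\emptyset}\varphi\Ra\varphi}
\qquad
\rn{Case Analysis}\
\frac{\Ax\vdash_{\Ci}\varphi_1\Ra\varphi\qquad\Ax\vdash_{\Ci}\varphi_2\Ra\varphi}
{\Ax\vdash_{\Ci}\varphi_1\vee\varphi_2\Ra\varphi}
\\[1.5ex]
\rn{Consequence}\
\frac{\models\varphi_1\to\varphi_1'\qquad
\Ax\vdash_{\Ci}\varphi_1'\Ra\varphi_2'\qquad\models\varphi_2'\to\varphi_2}
{\Ax\vdash_{\Ci}\varphi_1\Ra\varphi_2}
\\[1.5ex]
\rn{Abstraction}\
\frac{\Ax\vdash_{\Ci}\varphi\Ra\varphi'\qquad X\cap\mathit{FV}(\varphi')=\emptyset}
{\Ax\vdash_{\Ci}\exists X\,\varphi\Ra\varphi'}
\qquad
\rn{Circularity}\
\frac{\Ax\vdash_{\Ci\cup\{\varphi\Ra\varphi'\}}\varphi\Ra\varphi'}
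{\Ax\vdash_{\Ci}\varphi\Ra\varphi'}
\\[1.5ex]
\rn{Logic Framing}\
\frac{\Ax\vdash_{\Ci}\varphi\Ra\varphi'\qquad\psi\text{ structureless}}
{\Ax\vdash_{\Ci}\varphi\wedge\psi\Ra\varphi'\wedge\psi}
\end{gather*}
\caption{The eight rules of~\cite{allpath}, followed by \rn{Logic Framing}. The
semantics $\Sem$ is implicit.}
\label{fig:rules}
\end{figure}

Figure~\ref{fig:rules} lists the proof rules. A sequent carries a set $\Ax$ of
axioms and a set $\Ci$ of circularities. The premise of \rn{Step} is stated
semantically; it is equivalent to the two first-order premises in~\cite{allpath}.

We write $\Sem\vdash\varphi\Ra\varphi'$ if the first eight rules derive this rule
with $\Ax=\Ci=\emptyset$. We write $\Sem\vF\varphi\Ra\varphi'$ if all nine do, and
call $\vF$ the \emph{framed system}. Framing matters in practice: the prototype
in~\cite[Section~6]{allpath} keeps its path constraint when it applies a rule, and
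this is what \rn{Logic Framing} permits.

\begin{definition}
An \textbf{invariant} for $\varphi\Ra\varphi'$ is a pattern $J$ such that
$\models\varphi\to J\vee\varphi'$ and, for every $\rho$, each configuration in
$\sem{J}\rho$ is not stuck and has all its successors in $\sem{J\vee\varphi'}\rho$.
\end{definition}

\begin{theorem}[Invariants]\label{thm:invariants}
For every model and every semantics $\Sem$, we have $\Sem\vdash\varphi\Ra\varphi'$
iff $\varphi\Ra\varphi'$ has an invariant.
\end{theorem}

The proof is in Section~\ref{sec:derivations}.

\section{Verifying Threads}\label{sec:threads}

\begin{definition}
A \textbf{thread} is a semantics $\B$ with three distinct configurations $\start$,
$\done$ and $\err$, denoted by ground terms, of which the last two are stuck. It
is \textbf{verified} if $\B\vF\start\Ra\done$.

The configurations of $\Sem\parallel\B$ are the pairs $(d,y)$ of a configuration
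of $\Sem$ and a configuration of $\B$. Its transitions are
\[
(d,y)\to(d,y')\ \text{ if } y\to y',
\qquad\qquad
(d,y)\to(d',y)\ \text{ if } d\to d' \text{ and } y\neq\err .
\]
The \textbf{pure interleaving} $\Sem\interleave\B$ omits the condition $y\neq\err$.
The pattern $\pr{\varphi}{\psi}$ denotes $\sem{\varphi}\rho\times\sem{\psi}\rho$.
\end{definition}

The procedure in the introduction gives the \emph{stack thread}. Let $\W$ be the
structure of words over $\{0,1\}$ with the empty word $\varepsilon$, the two maps
$w\mapsto0w$ and $w\mapsto1w$, and the map that deletes the first letter (and
fixes $\varepsilon$). The thread works on words and on the two extra
configurations $\done$ and $\err$, all coded as pairs of words. It has
$\start=\varepsilon$ and the transitions
\[
w\to0w,\qquad 0w\to w,\qquad 1w\to\err,\qquad \varepsilon\to\done .
\]

The next lemma is the usual proof by recursive specification. For the stack
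thread, take all words as nodes and put $\ret(0w)=\{w\}$, $\ret(1w)=\{\err\}$ and
$\ret(\varepsilon)=\{\done\}$.

\begin{lemma}\label{lem:verified}
Let a thread have a definable set of non-stuck configurations, called nodes, and a
definable family of sets $\ret(y)$ indexed by nodes. Suppose that $\start$ is a
node with $\ret(\start)=\{\done\}$, and that each successor $y'$ of a node $y$
either lies in $\ret(y)$ or is a node with $\ret(y')\subseteq\ret(y)\cup\{y\}$.
Then the thread is verified.
\end{lemma}

\begin{proof}
Let $\mu(y)$ be the rule $y\wedge\node(y)\Ra\ret(y)$. As in~\cite{oopsla12},
framing lets us instantiate $y$ by any term $t$ not containing $y$. Frame with
$y=t$, rewrite the right-hand side to $\ret(t)$, abstract $y$, and apply
\rn{Consequence}. Since $\mu(\start)$ is our goal, it suffices to derive $\mu(y)$.

Let $\chi(y,y')$ say that $y$ is a node and $\ret(y')\subseteq\ret(y)\cup\{y\}$.
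Apply \rn{Circularity}, and then \rn{Transitivity} with \rn{Step} as its first
premise. It remains to derive
\[
\ret(y)\ \vee\ \exists y'\,\bigl(y'\wedge\node(y')\wedge\chi(y,y')\bigr)
\ \Ra\ \ret(y)
\]
with the axiom $\mu(y)$ and no circularities. \rn{Reflexivity} handles the first
disjunct. For the second, abstract $y'$ and use $\mu(y')$ framed with
$\chi(y,y')$. The right-hand side of this framed rule implies
$\ret(y)\vee(y\wedge\node(y))$. Conclude by \rn{Transitivity}, \rn{Case Analysis},
\rn{Reflexivity} and a second use of the axiom.
\end{proof}

Our second setting concerns models in which definable functions do not grow too
fast.

\begin{definition}
A model is \textbf{tame} if it has a sort $\N$ of natural numbers with $0$,
successor and $<$, and there is a computable $F:\N\to\N$ with the following
property. Every partial function $m$ from $\N$ to $\N$ that is definable with
parameters satisfies $m(z)<F(z)$ for almost all $z$ in its domain.
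\end{definition}

A model with such a sort $\N$ is tame if its theory is decidable and each of its
elements is the value of a ground term. Indeed, parameters can then be eliminated.
Enumerate the formulas $\chi_i(z,w)$, and let $F(z)$ exceed, for each $i\le z$,
the least $w$ satisfying $\chi_i(z,w)$ if there is one. This covers Presburger
arithmetic and all its decidable expansions on the domain $\N$.

We work under either of the following assumptions.
\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Setting A (private stack).} The model $\T_0$ is arbitrary, and $\Sem$,
$\varphi$, $\varphi'$ are over $\T_0$. The model $\T$ consists of $\T_0$ together
with $\W$ as a new sort. The thread $\B^*$ is the stack thread.

\medskip
\textbf{Setting B (shared vocabulary).} The model $\T$ is tame, and $\Sem$,
$\varphi$, $\varphi'$ are over $\T$. The thread $\B^*$ is the counter thread of
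Section~\ref{sec:tame}, which depends only on $F$.
\end{minipage}}
\end{center}

\begin{theorem}[Collapse]\label{thm:collapse}
In Settings A and B the thread $\B^*$ is verified, and the following are
equivalent:
\begin{enumerate}
\item[(1)] $\Sem\vdash\varphi\Ra\varphi'$;
\item[(2)] $\varphi\Ra\varphi'$ has an invariant;
\item[(3)] $\Sem\parallel\B\vF\pr{\varphi}{\start}\Ra\pr{\varphi'}{\neg\err}$ for
every verified thread $\B$ over $\T$;
\item[(4)] $\Sem\parallel\B^*\vF\pr{\varphi}{\start}\Ra\pr{\varphi'}{\neg\err}$.
\end{enumerate}
In Setting A, statements (1) and (2) are read over $\T_0$. If every configuration
of $\Sem$ starts some complete path, the equivalence also holds with $\interleave$
in place of $\parallel$.
\end{theorem}

\begin{corollary}\label{cor:parallel}
Every tame model has a verified thread $\B$ such that $\B\nvdash\start\Ra\done$,
and such that the framed system does not derive
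$\pr{\start}{\start}\Ra\pr{\done}{\done}$ for $\B\interleave\B$.
\end{corollary}

There is no conflict with the completeness theorem of~\cite{allpath}. Setting A
has no definable numbering of stacks. A tame model cannot define both addition and
multiplication, since it would then define $F$.

\section{Derivations and Invariants}\label{sec:derivations}

This section proves Theorem~\ref{thm:invariants} and the implication from (2) to
(3) in Theorem~\ref{thm:collapse}. We associate with a derivation some sets of
configurations, called regions, which behave like invariants but need not be
definable. Without framing they are definable.

\subsection{Regions}

Fix a derivation in the framed system whose root has $\Ax=\Ci=\emptyset$. At a
position $v$ of the derivation tree, write $\varphi_v\Ra\varphi'_v$ for the rule
and $\Ci_v$ for the circularities. A \emph{flush} is an edge of the tree from the
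conclusion $v$ of \rn{Transitivity} to its second premise, where
$\Ci_v\neq\emptyset$.

A rule enters $\Ax$ only from $\Ci$, at a flush, and it enters $\Ci$ only through
\rn{Circularity}. Hence every \rn{Axiom} leaf $v$ has an ancestor $u$ such that
$u$ is a premise of \rn{Circularity}, $u$ has the same rule as $v$, and a flush
lies between them. Fix one such $u$ and call it the \emph{companion} of $v$. Note
that $\Ci_u\ne\emptyset$.

An \emph{instance} is a pair $p=(v,\rho)$ of a position and a valuation. Put
$L_p=\sem{\varphi_v}\rho$ and $R_p=\sem{\varphi'_v}\rho$. Only finitely many
positions and variables occur, so first-order formulas can quantify over
instances. Write $(v,\rho)\rhd(u,\rho)$ if $u$ is a premise or the companion of
$v$, with two adjustments:
\begin{itemize}
\item at \rn{Logic Framing} with $\psi$, we require $\rho\models\psi$;
\item at \rn{Abstraction} over $X$, we put $(v,\rho)\rhd(u,\rho')$ for every
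$\rho'$ that agrees with $\rho$ outside $X$.
\end{itemize}
Inspection of the rules gives
\begin{equation}\label{eq:right}
p\rhd q\ \text{ implies }\ R_q\subseteq R_p,\ \text{ or }\
R_q=L_r \text{ and } R_r=R_p \text{ for some } r \text{ with } p\rhd r .
\end{equation}
The second alternative is needed only for the first premise of \rn{Transitivity}.
The \emph{region} of $p$ is
\[
\Reg(p)=\bigcup_{p\,\rhd^*q}(L_q\cup R_q).
\]

The first lemma says that a region can meet a new set only through a left-hand
side.

\begin{lemma}\label{lem:entry}
If a set $Y$ meets $\Reg(p)$ and misses $R_p$, then there is $q$ with $p\rhd^*q$
such that $Y$ meets $L_q$ and misses $R_q$.
\end{lemma}

\begin{proof}
Take a shortest chain $p=p_0\rhd\dots\rhd p_k$ such that $Y$ meets
$L_{p_k}\cup R_{p_k}$. If $Y$ misses $R_{p_k}$, take $q=p_k$. Otherwise $k>0$, and
$Y$ misses $R_{p_{k-1}}$. So the second alternative of~\eqref{eq:right} holds for
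$p_{k-1}\rhd p_k$, and we take $q=r$.
\end{proof}

The second lemma says that regions are inductive.

\begin{lemma}\label{lem:progress}
A configuration in $\Reg(p)\setminus R_p$ is not stuck, and all its successors lie
in $\Reg(p)$. Hence a path that starts in $\Reg(p)$ and avoids $R_p$ stays in
$\Reg(p)$ and is not complete.
\end{lemma}

\begin{proof}
We prove the following claim. \emph{Let $q=(v,\rho)$ and $\gamma\in L_q$. If
$\Ci_v\neq\emptyset$ or $\gamma\notin R_q$, then $\gamma\in L_s$ for some instance
$s$ of a \rn{Step} leaf with $q\rhd^*s$.} The lemma follows. For
$\gamma\in\Reg(p)\setminus R_p$, Lemma~\ref{lem:entry} with $Y=\{\gamma\}$
supplies $q$. Then $\gamma$ is not stuck, and its successors lie in
$R_s\subseteq\Reg(p)$.

The proof is by induction on the number of flushes between the root and $v$, with
a subinduction on the height of the subtree at $v$.

For \rn{Step}, take $s=q$. For \rn{Reflexivity}, the hypothesis cannot hold. For
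\rn{Axiom}, pass to the companion, which has fewer flushes and a non-empty set of
circularities. For \rn{Circularity}, pass to the premise.

For \rn{Consequence}, \rn{Case Analysis}, \rn{Abstraction} and \rn{Logic Framing},
there is an instance $q'$ of a premise with $q\rhd q'$, $\gamma\in L_{q'}$ and
$R_{q'}\subseteq R_q$. It has the same circularities, so the induction hypothesis
applies.

For \rn{Transitivity}, let $q_1$ and $q_2$ be the instances of the premises. If
$\Ci_v\neq\emptyset$ or $\gamma\notin R_{q_1}$, pass to $q_1$. Otherwise
$\Ci_v=\emptyset$, so $\gamma\notin R_q=R_{q_2}$, while
$\gamma\in R_{q_1}=L_{q_2}$. In this case the edge to $q_2$ is not a flush, and we
pass to $q_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:invariants}]
From an invariant $J$ we obtain a derivation as in~\cite[Section~5]{allpath}.
Claim $J\Ra\varphi'$ by \rn{Circularity}, reach $J\vee\varphi'$ by \rn{Step}, and
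finish by \rn{Transitivity}, \rn{Case Analysis}, \rn{Axiom} and \rn{Reflexivity}.
The rule $\varphi\Ra\varphi'$ follows because $\models\varphi\to J\vee\varphi'$.

Conversely, take a derivation without \rn{Logic Framing}, with root $o$. Consider
the finite graph of positions, with edges to premises and companions. Let $P$ be
the set of pairs $(v,X)$ for which some walk from $o$ to $v$ has $X$ as the union
of the sets abstracted along it. The set $P$ is finite.

Along each edge, $\rhd$ allows arbitrary changes of the valuation on a fixed,
possibly empty, set of variables, and it imposes no other condition. Therefore
$(o,\rho)\rhd^*(v,\rho')$ iff $\rho'$ agrees with $\rho$ outside $X$ for some
$(v,X)\in P$. The pattern
\[
J\ \equiv\ \neg\varphi'\wedge\bigvee_{(v,X)\in P}\exists X\,(\varphi_v\vee\varphi'_v)
\]
thus denotes $\Reg(o,\rho)\setminus R_{(o,\rho)}$. It is an invariant by
Lemma~\ref{lem:progress}.
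\end{proof}

\subsection{Invariants Compose with Verified Threads}

An invariant can be carried through any derivation for a thread.

\begin{lemma}\label{lem:compose}
In every model, if $\varphi\Ra\varphi'$ has an invariant for $\Sem$ and $\B$ is a
verified thread, then the framed system derives
$\pr{\varphi}{\start}\Ra\pr{\varphi'}{\neg\err}$ both for $\Sem\parallel\B$ and
for $\Sem\interleave\B$.
\end{lemma}

\begin{proof}
Let $J$ be the invariant and let $Q\equiv\pr{\varphi'}{\neg\err}$. Rename the
variables in the derivation for $\B$ apart from those of $J$ and $Q$. Replace each
rule $\psi\Ra\psi'$ in that derivation, including the axioms and circularities, by
\[
\pr{J}{\psi}\ \Ra\ \pr{J}{\psi'}\vee Q .
\]
We show by induction that each resulting sequent is derivable for the composition.

At a \rn{Step} leaf, claim the translated rule by \rn{Circularity}. A
configuration satisfying $\psi$ is not stuck, and so is not $\err$. Hence
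\rn{Step} derives $\pr{J}{\psi}\Ra\pr{J}{\psi}\vee(\pr{J}{\psi'}\vee Q)$. Finish
by \rn{Transitivity} and \rn{Case Analysis}, using the new axiom for the first
disjunct and \rn{Reflexivity} for the second.

At \rn{Transitivity}, the intermediate pattern has the extra disjunct $Q$. The
second premise has no circularities, so \rn{Case Analysis}, \rn{Reflexivity} and
\rn{Consequence} deal with it. Every other rule translates into the same rule, up
to \rn{Consequence}.

We obtain $\pr{J}{\start}\Ra\pr{J}{\done}\vee Q$. The rule $\pr{J}{\done}\Ra Q$
has its own left-hand side as an invariant, so it is derivable. Since
$\pr{\varphi}{\start}$ implies $\pr{J}{\start}\vee Q$, the lemma follows.
\end{proof}

\section{Collapse}\label{sec:collapse}

It remains to extract an invariant for $\Sem$ from a derivation for
$\Sem\parallel\B^*$. We first describe the idea.

A framed derivation behaves like a pushdown monitor, in which each use of a
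circularity opens a pending obligation. By calling itself deeply enough, the
thread forces the monitor to open obligations that are met only when the thread
returns. The program can take any number of steps before that happens. So the
right-hand sides of these obligations must allow for every configuration that the
program can reach.

The invariant consists, roughly, of the program configurations allowed by all such
obligations. It is inductive because, if one obligation excludes $d$, then deeper
obligations exclude the predecessors of $d$. Section~\ref{sec:separation} makes
this precise and isolates one condition that depends on the model.
Sections~\ref{sec:stack} and~\ref{sec:tame} verify that condition in the two
settings.

\subsection{Separation}\label{sec:separation}

A \emph{line thread} is a thread with a definable set of \emph{nodes}, containing
$\start$ but not $\done$ or $\err$, and a definable map $\pi$ that sends each node
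to a node, to $\done$ or to $\err$. We require the following:
\begin{itemize}
\item no node has two preimages under $\pi$, and $\pi(y)=\done$ iff $y=\start$;
\item iterating $\pi$ from any node leads to $\done$ or $\err$;
\item $y\to\pi(y)$ for every node $y$, and $\pi(y)\to y$ whenever $\pi(y)$ is a
node.
\end{itemize}
Other transitions are allowed. The nodes split into finite or infinite
\emph{lines} $y_0,y_1,\dots$, with $\pi(y_{i+1})=y_i$ and
$\pi(y_0)\in\{\done,\err\}$. The thread can move both up and down each line. We
also require the line $\Lambda_0$ of $\start$ to be infinite. All other lines lead
down to $\err$, and we call them \emph{failing}.

Let $\B$ be a line thread, and fix a framed derivation of
$\pr{\varphi}{\start}\Ra\pr{\varphi'}{\neg\err}$. The derivation may be for
$\Sem\parallel\B$. It may also be for $\Sem\interleave\B$, provided that every
configuration of $\Sem$ starts a complete path. In both cases, each $(d,\err)$
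starts a complete path on which the second component remains $\err$.

Fix a valuation $\rho_0$ of the free variables of $\varphi$ and $\varphi'$. All
definitions below are uniform in $\rho_0$. Let $\Gamma$ be the set of
configurations of $\Sem$ outside $\sem{\varphi'}\rho_0$. For a set $X$ of pairs,
let $X[d]$ be the set of \emph{nodes} $y$ with $(d,y)\in X$. Put
\[
\supp(p)=\bigcup_{d\in\Gamma}R_p[d].
\]
Call an instance $p$ \emph{thin} if $\supp(p)$ is finite and $R_p$ contains no pair
whose second component is $\err$. The root instance at $\rho_0$ is thin, since its
support is empty. We consider all thin instances, whether or not they are
reachable from the root under $\rhd$.

\begin{lemma}\label{lem:down}
Let $p$ be thin. Then $\Reg(p)$ contains no pair $(d,\err)$. If $\Reg(p)[d]$ meets
a failing line, then $R_p[d]$ meets that line. Hence
$\bigcup_{d\in\Gamma}\Reg(p)[d]$ is contained in finitely many lines.
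\end{lemma}

\begin{proof}
Some complete path from $(d,\err)$ avoids $R_p$, so Lemma~\ref{lem:progress} gives
the first statement. Suppose that $y\in\Reg(p)[d]$ lies on a failing line that
misses $R_p[d]$. The path from $(d,y)$ down to $(d,\err)$ then avoids $R_p$, so it
stays in $\Reg(p)$, a contradiction. The union in the last statement is therefore
covered by $\Lambda_0$ and the lines that meet $\supp(p)$.
\end{proof}

\begin{definition}
Let $c,d\in\Gamma$. Suppose that $p$ is thin, that $\Lambda$ is an infinite line,
and that $\Reg(p)[c]$ contains almost all nodes of $\Lambda$.
\begin{itemize}
\item If $\Reg(p)[d]\cap\Lambda$ is finite, then $p$ and $\Lambda$
\textbf{separate} $d$ from $c$.
\item If $\Lambda$ is failing and misses $R_p[d]$, then they \textbf{strongly
separate} $d$ from $c$.
\end{itemize}
\end{definition}

By Lemma~\ref{lem:down}, strong separation implies separation. The next lemma
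shows that we obtain an invariant if the two notions coincide and are definable.

\begin{lemma}\label{lem:criterion}
Suppose that there is a formula $E(c,d)$, with $\rho_0$ as parameters, such that
for all $\rho_0$ and all $c,d\in\Gamma$,
\begin{equation}\label{eq:sandwich}
d\text{ is separated from }c
\ \Longrightarrow\ E(c,d)\ \Longrightarrow\
d\text{ is strongly separated from }c .
\end{equation}
Then $\varphi\Ra\varphi'$ has the invariant $J$ given by
\[
\sem{J}\rho_0=\{\,d\in\Gamma:\ \neg E(c,d)
\text{ for some }c\in\sem{\varphi}\rho_0\cap\Gamma\,\}.
\]
\end{lemma}

\begin{proof}
The three conditions in~\eqref{eq:sandwich} are equivalent. Let
$c\in\sem{\varphi}\rho_0\cap\Gamma$. By definition $c$ is not separated from
itself, so $c\in\sem{J}\rho_0$.

Next let $d\in\Gamma$ be stuck, and let $p$ be the root instance. The path from
$(c,\start)$ up $\Lambda_0$ avoids $R_p$, so $\Lambda_0\subseteq\Reg(p)[c]$. For
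$y\in\Lambda_0$, the path from $(d,y)$ down to $(d,\done)$ is complete and avoids
$R_p$. So $\Reg(p)[d]$ misses $\Lambda_0$, and $E(c,d)$ holds. As $c$ was
arbitrary, $\sem{J}\rho_0$ contains no stuck configuration.

Finally, let $e\to d$ with $e,d\in\Gamma$. It suffices to show that $E(c,d)$
implies $E(c,e)$. Let $p$ and $\Lambda$ strongly separate $d$ from $c$. Suppose
that $y\in\Reg(p)[e]\cap\Lambda$ and $y\notin\supp(p)$. Then $(e,y)\notin R_p$, so
its successor $(d,y)$ lies in $\Reg(p)$. By Lemma~\ref{lem:down}, $R_p[d]$ meets
$\Lambda$, a contradiction. Hence $\Reg(p)[e]\cap\Lambda\subseteq\supp(p)$, which
is finite. Thus $p$ and $\Lambda$ separate $e$ from $c$.
\end{proof}

To establish~\eqref{eq:sandwich}, we will need thin instances that begin far up a
line. Call the thread \emph{sparse} if every set of nodes that is definable with
parameters and contained in finitely many lines is finite.

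\begin{lemma}\label{lem:climb}
Let the thread be sparse, let $p$ be thin, and let $c\in\Gamma$. If a set $Y$ of
nodes meets $\Reg(p)[c]$ and misses $\supp(p)$, then there is a thin $q$ such that
$Y$ meets $L_q[c]$, $Y$ misses $R_q[c]$, and $R_q\subseteq\Reg(p)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:entry} to $\{c\}\times Y$. It remains to check that the
resulting $q$ is thin. By Lemma~\ref{lem:down}, $R_q$ contains no pair $(d,\err)$,
and $\supp(q)$ is contained in finitely many lines. This set is definable with
parameters, so it is finite.
\end{proof}

\subsection{Private Stacks}\label{sec:stack}

The stack thread is a line thread. Its lines are the sets $\{0^iu:i\ge0\}$, where
$u$ is empty or begins with $1$.

We use two classical facts. First, $\W$ has quantifier elimination; this is a case
of Mal'cev's theorem on term algebras~\cite[Section~2.7]{hodges}. Second, no symbol
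of $\T$ involves both $\T_0$ and $\W$, so every formula is equivalent to a Boolean
combination of formulas over $\T_0$ and formulas over $\W$~\cite{fv}.

Measure distance between words in the tree that joins each $w$ to $0w$ and $1w$.
Balls in this tree are finite. A quantifier-free formula has \emph{depth} $r$ if
each of its terms contains at most $r$ unary symbols.

\begin{lemma}\label{lem:local}
Let $X$ be defined in $\W$ by a quantifier-free formula of depth $r$ with
parameters $\bar a$. If $X$ is contained in finitely many lines, then each element
of $X$ is within distance $2r$ of $\varepsilon$ or of a parameter. In particular,
the stack thread is sparse in Setting A.
\end{lemma}

\begin{proof}
Call a word \emph{far} if its distance from $\varepsilon$ and from each parameter
exceeds $2r$. For far $y$, every equation between a term in $y$ and a term in
$\varepsilon$ or a parameter is false. An equation between two terms in $y$
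depends only on the first $r$ letters of $y$. So if $X$ contains a far word, it
contains all far words with the same first $r$ letters. These lie on infinitely
many lines. Sparseness follows by the two facts above.
\end{proof}

We can now pass from separation to strong separation, by changing a stack entry
that the derivation cannot see.

\begin{lemma}\label{lem:stack}
In Setting A, some formula $E$ over $\T_0$ satisfies~\eqref{eq:sandwich}.
\end{lemma}

\begin{proof}
Let $E(c,d)$ say that there are a thin $q$, a failing line $\Lambda$ and a node
$y\in L_q[c]\cap\Lambda$ such that $R_q[c]$ contains no word $0^iy$ and $R_q[d]$
misses $\Lambda$. This implies strong separation, because the path up $\Lambda$
from $(c,y)$ avoids $R_q$.

\emph{Definability.}
Write an instance as $q=(v,\bar t,\bar a)$, where $\bar t$ lists the values in
$\T_0$ and $\bar a$ lists the values in $\W$. Let $k$ be the length of $\bar a$.
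For each $v$, consider the formulas that define the four sets
\[
L_q[c],\qquad R_q[c],\qquad R_q[d],\qquad\supp(q),
\]
and the formula saying that $R_q$ contains no pair with second component $\err$.
Write each as a Boolean combination of formulas over $\T_0$ and quantifier-free
formulas over $\W$. Let $r$ bound the depths of the latter. Let
$\tau(c,d,\rho_0,\bar t)$ be the finite vector of truth values of the former.

The four sets and the condition on $\err$ depend only on $v$, $\tau$ and $\bar a$.
So whether some $\bar a$ makes $q$ a witness for $E$ depends only on $(v,\tau)$.
Thus $E(c,d)$ says that, for some $v$ and $\bar t$, the pair $(v,\tau)$ belongs to
a fixed finite set. This is a formula over $\T_0$.

\emph{Separation implies $E$.}
Let $p$ and $\Lambda=\{0^iu:i\ge0\}$ separate $d$ from $c$. Choose $j_0$ such that
every $0^iu$ with $i\ge j_0$ lies in $\Reg(p)[c]$ and outside
$\Reg(p)[d]\cup\supp(p)$. Put $n=j_0+(k+2)(6r+1)+1$ and $Y=\{0^iu:i\ge n\}$.
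Lemma~\ref{lem:climb} gives a thin $q=(v,\bar t,\bar a)$ and a node
$y\in L_q[c]\cap Y$ such that $R_q[c]$ misses $Y$ and $R_q[d]$ misses
$\{0^iu:i\ge j_0\}$.

A ball of radius $3r$ contains at most $6r+1$ nodes of $\Lambda$. So there is a
word $w=0^ju$, with $j_0\le j<n$, at distance more than $3r$ from $\varepsilon$,
from $y$ and from all of $\bar a$. Let $\theta$ exchange $x0w$ with $x1w$ for
every word $x$, and fix all other words. The bijection $\theta$ preserves
distances and fixes $\varepsilon$ and $w$. It commutes with each operation of $\W$
at every argument other than $w$. It therefore preserves quantifier-free formulas
of depth $r$ on tuples that lie outside the ball $D$ of radius $r$ around $w$.

Let $q'=(v,\bar t,\theta\bar a)$. It has the same $\tau$ as $q$. Hence
$\theta y\in L_{q'}[c]$, and $R_{q'}$ contains no pair with second component
$\err$. Let $X$ be one of the finite sets $R_q[c]$, $R_q[d]$ and $\supp(q)$, and
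let $X'$ be the corresponding set for $q'$. Outside $D$, the sets $X'$ and
$\theta X$ agree, so $X'$ is finite. By Lemma~\ref{lem:local}, both $X$ and $X'$
miss $D$. Hence $X'=\theta X$, and in particular $q'$ is thin.

Finally, $\theta$ maps $\{0^iu:i>j\}$ onto the failing line
$\Lambda'=\{0^i1w:i\ge0\}$, preserving the order. So $q'$, $\Lambda'$ and
$\theta y$ witness $E(c,d)$.
\end{proof}

\subsection{Tame Models}\label{sec:tame}

In Setting B, formulas may relate the program to the thread, and there may be no
quantifier elimination. We use growth instead of locality. Assume, as we may, that
$F$ is strictly increasing.

We first construct a reversible clock that ticks very rarely. The construction
records the history of a computation, following Bennett~\cite{bennett} and, for
counter machines, Morita~\cite{morita}.

\begin{lemma}\label{lem:clock}
There are a partial injection $g$ on some $\N^k$, definable from $0$ and successor,
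a point $x_0$ for which all $x_t=g^t(x_0)$ are defined, and a coordinate $\nu$ with
the following properties. The sequence $\nu(x_t)$ starts at $0$, grows by $0$ or
$1$ at each step, and is unbounded. The times $h(z)=\min\{t:\nu(x_t)>z\}$ satisfy
$h(z+1)>F(h(z))$ for almost all $z$.
\end{lemma}

\begin{proof}
Take a deterministic counter machine $M$ that runs forever, in rounds. It changes
its counter $\nu$, initially $0$, only by incrementing it at the end of each
round. If a round ends at step $m$, the next round takes more than $F(m^m)$ steps.
To arrange this, let each round tally its instructions in a spare counter. A round
is longer than all earlier rounds together, so a fixed multiple of its tally
bounds $m$. The next round computes its waiting time from that bound.

Number the instructions of $M$ as $0,\dots,b-1$, with $b\ge2$. Each is an
increment, a decrement of a positive counter or a successful zero test, between
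fixed control states. So each is a partial injection on the states $\sigma$ of
$M$. Add two counters $H,G$ and a finite control, and define $g$ by
\begin{align*}
(\mathsf{ready},\sigma,H,0)&\mapsto(\mathsf{mul}_j,\sigma',H,j)
&&\text{if instruction $j$ takes $\sigma$ to $\sigma'$},\\
(\mathsf{mul}_j,\sigma,H+1,G)&\mapsto(\mathsf{mul}_j,\sigma,H,G+b),\\
(\mathsf{mul}_j,\sigma,0,G)&\mapsto(\mathsf{move}_j,\sigma,0,G),\\
(\mathsf{move}_j,\sigma,H,G+1)&\mapsto(\mathsf{move}_{(j-1)\bmod b},\sigma,H+1,G),\\
(\mathsf{move}_0,\sigma,H,0)&\mapsto(\mathsf{ready},\sigma,H,0).
\end{align*}
Each clause is injective. The domains are pairwise disjoint, and so are the
images. Start in $\mathsf{ready}$, with the initial state of $M$ and $H=G=0$.

Each cycle executes one instruction $j$, replaces $H$ by $bH+j$, and takes
$O(H+1)$ steps. So step $m$ of $M$ occurs at a time between $m$ and $O(b^m)$,
which is at most $m^m$ for large $m$. If $\nu$ first exceeds $z$ at step $m$ of
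$M$, then $h(z+1)>F(m^m)\ge F(h(z))$ for large $z$.
\end{proof}

The function $h$ is strictly increasing and satisfies $h(z)>z$. Hence
$h(z)>F(h(z-1))\ge F(z)$ for almost all $z$. Its range is also too sparse to
contain an infinite definable set.

\begin{lemma}\label{lem:immune}
Every infinite subset of $\N$ that is definable with parameters has infinitely
many elements outside the range of $h$.
\end{lemma}

\begin{proof}
Otherwise, removing finitely many elements gives an infinite subset $Z$ of the
range that is definable with parameters. The function $m$ that sends each element
of $Z$ to the next one satisfies $m(h(z))\ge h(z+1)>F(h(z))$ almost everywhere on
its domain. This contradicts tameness.
\end{proof}

\paragraph{The counter thread}
Its nodes are the tuples $(\delta,z,t,s,x)$ with $\delta\in\{+,-\}$, $x\in\N^k$
and $z,s\le t$, where $z<t$ if $\delta=-$. We call $z$ the \emph{label} and $t$
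the \emph{level}. The \emph{checkpoints} are the nodes $[z,t]=(+,z,t,0,x_0)$. Put
$\start=[0,0]$, and let $\done$ and $\err$ be two tuples that are not nodes.
Define $\pi(\start)=\done$ and
\begin{align*}
\pi(+,z,t,s,x)&=(+,z,t,s+1,g(x)) &&\text{if } s<t,\\
\pi(+,z,t,t,x)&=(-,z,t,t,x) &&\text{if } z<t \text{ and } \nu(x)\le z,\\
\pi(+,t,t,t,x)&=(-,z,t,t,x) &&\text{if } z<t,\ \nu(g^{-1}(x))=z
\text{ and } \nu(x)=z+1,\\
\pi(-,z,t,s,x)&=(-,z,t,s-1,g^{-1}(x)) &&\text{if } s>0,\\
\pi(-,z,t,0,x_0)&=[z,t-1].
\end{align*}
All remaining nodes go to $\err$, including those at which a required value of $g$
or $g^{-1}$ is undefined.

Let $U_z$ be the set of nodes with label $z$ and level greater than $z$. Let
$u_z=(-,z,z+1,0,x_0)$, so that $u_z\in U_z$ and $\pi(u_z)=[z,z]$. The transitions
are $y\to\pi(y)$, their reverses when $\pi(y)$ is a node, and the \emph{resets}
$y\to u_z$ for $y\in U_z$. The resets let the thread reach an infinite line from
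any node of $U_z$, even one whose component $x$ is not a true clock state.

\begin{lemma}\label{lem:counter}
The counter thread is a verified, sparse line thread. Its infinite lines are the
lines $\Lambda_z$ through $[z,z]$, for $z$ outside the range of $h$. The labels on
$\Lambda_z$ are $z,h(z),h^2(z),\dots$, each occurring finitely often, and
$u_w\in\Lambda_z$ for each of these labels $w$. Distinct infinite lines have no
label in common.
\end{lemma}

\begin{proof}
The five clauses for $\pi$ are injective and have disjoint images. Iterating $\pi$
visits at most $2t+2$ nodes at level $t$, and then ends or passes to a checkpoint
at level $t-1$. So the nodes split into lines.

From a checkpoint $[z,t]$ with $t>0$, the iteration computes $x_t$. It reaches
$[z,t-1]$ if $z<t<h(z)$. It reaches $[z',t-1]$ if $z=t=h(z')$, and the label
changes only in this case. In all other cases it reaches $\err$ without leaving
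level $t$.

Consequently the next checkpoint above $[z,t]$ on its line is $[z,t+1]$ if
$t+1<h(z)$, and is $[t+1,t+1]$ if $t+1=h(z)$. There is none if $t\ge h(z)$. An
infinite line has checkpoints at all sufficiently high levels, so it contains some
$[t,t]$. Following it down, we arrive at $[z,z]$ with $z$ outside the range of
$h$. Following it up from there, we pass through $[h^i(z),h^i(z)]$ for all $i$.
This gives the description of the infinite lines, including $\Lambda_0$. Their
sets of labels are disjoint because $h$ is injective.

An infinite subset of finitely many lines therefore has infinitely many labels,
almost all in the range of $h$. By Lemma~\ref{lem:immune}, it is not definable
with parameters. So the thread is sparse.

To verify the thread, apply Lemma~\ref{lem:verified} with
$\ret(y)=\{\pi(y),[z,z]\}$ for $y\in U_z$, and $\ret(y)=\{\pi(y)\}$ for all other
nodes. A reset from $y\in U_z$ satisfies $\ret(u_z)=\{[z,z]\}\subseteq\ret(y)$. If
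$\pi(y')=y$ and $y'\in U_z$, then $y\in U_z$ or $y=[z,z]$, so
$\ret(y')\subseteq\ret(y)\cup\{y\}$. The remaining cases are immediate.
\end{proof}

\begin{lemma}\label{lem:tame}
In Setting B, some formula $E$ satisfies~\eqref{eq:sandwich}.
\end{lemma}

\begin{proof}
Let $Z(c,d)$ be the set of numbers $z$ for which there is a thin $q$ such that
\begin{equation}\label{eq:witness}
U_z\text{ meets }L_q[c],\qquad U_z\text{ misses }R_q[c],\qquad
\text{no node of }R_q[d]\text{ has label }z .
\end{equation}
Let $E(c,d)$ say that $Z(c,d)$ is infinite. This is first-order, because a set of
numbers or of nodes is finite iff it is bounded.

\emph{Separation implies $E$.}
Let $p$ and $\Lambda$ separate $d$ from $c$. The set $\Reg(p)[d]$ lies in finitely
many lines and meets $\Lambda$ in a finite set. Each line other than $\Lambda$ is
finite or shares no label with $\Lambda$. So only finitely many labels of
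$\Lambda$ occur in $\Reg(p)[d]$. For almost all labels $z$ of $\Lambda$, it
follows that $z$ occurs in neither $\Reg(p)[d]$ nor $\supp(p)$, and that
$u_z\in\Reg(p)[c]$. For each such $z$, Lemma~\ref{lem:climb} with $Y=U_z$ gives a
thin $q$ satisfying~\eqref{eq:witness}.

\emph{$E$ implies strong separation.}
For $z\in Z(c,d)$, let $m(z)$ be the least number that bounds the labels in
$\supp(q)$ for some thin $q$ satisfying~\eqref{eq:witness}. The partial function
$m$ is definable with parameters $c$, $d$ and $\rho_0$. Hence $m(z)<F(z)<h(z)$ for
almost all $z\in Z(c,d)$. By Lemma~\ref{lem:immune}, we can choose such a $z>0$
outside the range of $h$. Let $q$ attain $m(z)$.

The line $\Lambda_z$ is infinite and failing. Its labels other than $z$ are at
least $h(z)$, so they do not occur in $\supp(q)$. By~\eqref{eq:witness}, $R_q[d]$
therefore misses $\Lambda_z$. Now take $y\in L_q[c]\cap U_z$. From $(c,y)$, reset
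to $(c,u_z)$ and move up $\Lambda_z$. Every node visited lies in $U_z$ or has label
at least $h(z)$, so this path avoids $R_q$. By Lemma~\ref{lem:progress},
$\Reg(q)[c]$ contains almost all of $\Lambda_z$. Thus $q$ and $\Lambda_z$ strongly
separate $d$ from $c$.
\end{proof}

\subsection{Proof of the Collapse Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
The thread $\B^*$ is verified by Lemma~\ref{lem:verified} in Setting A and by
Lemma~\ref{lem:counter} in Setting B. So (3) implies (4). Statements (1) and (2)
are equivalent by Theorem~\ref{thm:invariants}, and (2) implies (3) by
Lemma~\ref{lem:compose}. Finally, (4) implies (2) by Lemma~\ref{lem:criterion},
together with Lemma~\ref{lem:stack} or Lemma~\ref{lem:tame}. In Setting A the
invariant is over $\T_0$ because $E$ is. These lemmas also cover $\interleave$
under the stated assumption.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:parallel}]
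Let $\B$ be the counter thread. An invariant for $\start\Ra\done$ would contain
$\Lambda_0$ and no node of a failing line. It would thus define $\Lambda_0$,
possibly with parameters, contrary to sparseness. So $\B\nvdash\start\Ra\done$.

Every configuration of $\B$ starts a complete path. By Theorem~\ref{thm:collapse}
with $\Sem=\B$, the framed system does not derive
$\pr{\start}{\start}\Ra\pr{\done}{\neg\err}$ for $\B\interleave\B$. By
\rn{Consequence}, it does not derive the stronger rule with right-hand side
$\pr{\done}{\done}$.
\end{proof}

\begin{remark}
The assumption for pure interleaving cannot simply be omitted. Let $\Sem$ be a
copy of $\B^*$ with the extra transition $\done\to\done$. The derivation in
Lemma~\ref{lem:verified} is unaffected, and $\done\Ra\mathit{false}$ has an
invariant. So $\Sem\vF\start\Ra\mathit{false}$. This rule has no invariant, by the
argument just given. Now replace each pattern $\psi$ in its derivation by
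$\pr{\psi}{\mathit{true}}$, treating \rn{Step} as in Lemma~\ref{lem:compose}. This
derives $\pr{\start}{\start}\Ra\mathit{false}$ for $\Sem\interleave\B^*$. Under
pure interleaving, a program that provably diverges hides any failure of the
thread.
\end{remark}

\section{Related Work}

\paragraph{Reachability logic}
The completeness proof in~\cite{allpath} builds an invariant by G\"odel coding,
and so does not distinguish $\vdash$ from $\vF$. \rn{Logic Framing} belongs to the
one-path system of Ro\c{s}u and \c{S}tef\u{a}nescu~\cite{oopsla12}, who also
translate sequential Hoare proofs into one-path derivations~\cite{fm12}.
Corollary~\ref{cor:parallel} limits the analogous translation for concurrency. If
the components have recursive specifications, a translation of the disjoint
parallel rule cannot in general keep the assertion language.

Moore, Pe\~na and Ro\c{s}u~\cite{moore} explain \rn{Circularity} as coinduction.
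Rusu and Nowak~\cite{rusu} prove completeness by reducing all-path reachability to
inductive invariance. They also study compositionality, with respect to formulas
and to sub-transition systems. Both works allow arbitrary sets of states as
assertions, so the definability questions considered here do not arise.

\paragraph{Extracting invariants}
Ernst~\cite{ernst} translates loop contracts into invariants by quantifying
universally over the final states that a contract allows. The invariant in
Lemma~\ref{lem:criterion} is similar in spirit, since it quantifies over pending
obligations. Frenkel, McMillan, Padon and Shoham~\cite{frenkel} extract
first-order invariants from proofs that combine forward reasoning, backward
reasoning and prophecy. Those translations, like Theorem~\ref{thm:invariants},
apply to every proof in their systems. The framed system has no such translation.
In Theorem~\ref{thm:collapse}, it is the presence of the second thread that makes
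extraction possible.

\paragraph{Incompleteness and interleaving}
That Hoare logic can be incomplete without Cook's expressiveness
assumption~\cite{cook} goes back to Wand~\cite{wand}. Bergstra and
Tucker~\cite{bt} give natural examples, including Presburger arithmetic.
Clarke~\cite{clarke} shows that certain combinations of constructs, among them
coroutines with recursion, admit no sound and relatively complete Hoare system.
These results say that some valid property is unprovable. Our components are
separately provable and share no data, and Theorem~\ref{thm:collapse} identifies
exactly which properties are lost.

The closest analogue that we know is in language theory, and it suggested the form
of our theorem. The shuffle of two non-regular context-free languages over
disjoint alphabets is never context-free; see Latteux~\cite{latteux}, and Barloy,
Cadilhac and Ockerlund~\cite{barloy} for restricted schedules. Invariants
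correspond to regular languages, and framed derivations to context-free ones. A
derivation, however, has infinitely many instances, and they can carry unbounded
data about both components. The arguments of Section~\ref{sec:collapse} take the
place of finite-state pumping.

\section{Conclusion and Future Work}

The all-path system of~\cite{allpath} has exactly the strength of first-order
invariants, in every model. In Settings A and B, it also derives exactly those
rules that the framed system can derive beside every verified thread. To compose
recursive specifications across threads within a fixed tame assertion language,
one therefore needs proof principles beyond those of Figure~\ref{fig:rules}.

Two questions remain. Our theorem provides one test thread in each setting, and we
do not know whether every verified thread without an invariant has the same
effect. We also do not know whether tameness in Setting B can be weakened to the
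assumption that the model contains $(\N,<)$ and does not define multiplication.

\end{document}
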